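\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{Dimension-free Complexity of the Alternating Manifold Proximal Gradient Method for Robust Low-rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust low-rank matrix completion (RMC) can be posed as a nonsmooth problem over the Grassmann manifold. Huang, Ma and Lai proved that their alternating manifold proximal gradient method (AManPG) reaches an $\epsilon$-stationary point of this problem in $O(\epsilon^{-2})$ iterations. We prove that the same method, with the same step sizes, needs only $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ iterations if its iterates stay away from matrices of lower rank. This holds whenever the initial point fits the data better than all such matrices by a fixed margin. Unlike rates derived from the Kurdyka--{\L}ojasiewicz inequality, the bound does not depend on the size of the matrix or on the sampling pattern, and it depends on the data only through a norm and the margin. Without the margin we prove a uniform $o(\epsilon^{-2})$ bound. Explicit RMC instances show that both bounds are optimal for AManPG up to logarithmic factors. The main tool is a quantitative Sard theorem for weighted low-rank approximation that holds uniformly in the dimension.
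\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obust} matrix completion (RMC) fits a low-rank matrix to a subset of the entries of a data matrix, some of which are grossly wrong. The matrices that arise in recommendation and video analysis are large, so one works with factorized, nonconvex models. For the same reason, one wants iteration bounds that do not grow with the number of rows and columns.

Huang, Ma and Lai \cite{HML} introduced such a model over the Grassmann manifold, together with the alternating manifold proximal gradient method (AManPG). Their main theorem gives an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. This bound is free of the dimension, but its proof uses only sufficient decrease. Real algebraic geometry gives the better order $O(\epsilon^{-1})$ on any one instance, but its constant depends on the instance or on the dimension. It is natural to ask whether the better order and the independence of the dimension can be had together.

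In this paper we show that they can, up to logarithms, provided the $r$-th singular value of the rank-$r$ iterates is bounded below. We need no incoherence, random sampling, spectral gap or genericity. When the singular value is not controlled, we still improve $O(\epsilon^{-2})$ to a uniform $o(\epsilon^{-2})$, and we show that the exponent $2$ cannot then be lowered.

Section \ref{sec:form} states the model, reviews earlier work and lists our results. Section \ref{sec:alg} recalls the algorithm. The upper bounds are in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:low}. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\section{Problem Formulation}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $A_i$ for the $i$-th row of $A$. Let $\Omega$ be the set of observed positions, $\bar\Omega$ its complement, and $\cP_\Omega$ the corresponding coordinate projection. The data $M\in\R^{m\times n}$ and the outlier variable $S$ are zero outside $\Omega$.

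\subsection{Related Work}

Given $\lambda\in(0,1]$ and $\gamma>0$, put $h(S)=\gamma\sum_{ij}|S_{ij}|$ and
\[
\bar F(X,S)=\tfrac12\|\cP_\Omega(X+S-M)\|^2+\tfrac{\lambda^2}{2}\|\cP_{\bar\Omega}X\|^2+h(S).
\]
The model of \cite{HML}, which adds outliers to that of Boumal and Absil \cite{BA}, is
\begin{equation}\label{model}
\min_{U,S}\ F(U,S):=\min_{V\in\R^{r\times n}}\bar F(UV,S).
\end{equation}
Here $U\in\R^{m\times r}$ has orthonormal columns and represents a point of the Grassmann manifold. The inner minimizer $V_{U,S}$ is unique, and $f:=F-h$ is smooth.

The exponent $2$ of \cite{HML} also appears in the analysis of ManPG by Chen et al.\ \cite{CMSZ} and in the later block Riemannian frameworks of Li et al.\ \cite{LBNL1,LBNL2}. For general functions with Lipschitz gradient it is optimal when the dimension is unrestricted \cite{CDHS}. For smooth problems with Lipschitz Hessian, other Riemannian algorithms attain the exponents $7/4$ \cite{CB} and $3/2$ \cite{ABBC}. Linear rates are known for other RMC algorithms under incoherence and random sampling \cite{CGJ,WW}.

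The closest results for arbitrary data come from tame geometry. The Kurdyka--{\L}ojasiewicz inequality gives finite length of descent sequences \cite{ABS,HW}, and hence $O(\epsilon^{-1})$ or better on a fixed instance. Length bounds can be made uniform over bounded sets \cite{Josz}. For gradient trajectories of polynomials they are explicit, but exponential in the number of variables \cite{DK}. Yomdin's quantitative Sard theorem \cite{Yom} likewise depends on the number of variables, and Sard's theorem can fail for polynomials in infinite dimension; see \cite{LRT}.

We borrow several ideas. Covering near-critical values through polynomial approximation is due to Yomdin \cite{Yom}. The Lyapunov--Schmidt reduction to finitely many variables was used by Smale \cite{Smale} for Sard's theorem and by Simon \cite{Simon} for the {\L}ojasiewicz inequality. Our use of low-rank approximations of bounded kernels is in the spirit of Frieze and Kannan \cite{FK}. The chain in our second lower bound is inspired by Nesterov's Chebyshev--Rosenbrock function; see \cite{Jarre}.

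\subsection{Our setting and contributions}

We bound $r$, $1/\lambda$, $1/\gamma$, $\|M\|$ and the initial objective value. The dimensions $m,n$ and the set $\Omega$ are arbitrary. On this class the bound of \cite{HML} is $O(\epsilon^{-2})$. We prove the following for the unmodified AManPG.
\begin{enumerate}
\item If the $r$-th singular value of the iterates is bounded below, all but $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ of them are $\epsilon$-stationary (Theorem \ref{thm:main}).
\item With no such condition, all but $o(\epsilon^{-2})$ of them are $\epsilon$-stationary, uniformly over the class (Theorem \ref{thm:all}).
\item Both bounds are attained up to logarithmic factors (Theorem \ref{thm:low}). For $r=1$, the worst case without the condition is $\epsilon^{-2}/\log^{\Theta(1)}(1/\epsilon)$.
\end{enumerate}
To our knowledge, no dimension-free bound below the order $\epsilon^{-2}$ was known for AManPG with arbitrary data.

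\section{The AManPG Algorithm}\label{sec:alg}

With the step sizes of the main theorem of \cite{HML}, an iteration of AManPG is
\begin{equation}\label{alg}
\begin{aligned}
S^{k+1}&=\mathrm{Prox}_{h/L_S}\big(S^k-L_S^{-1}\nabla_Sf(U^k,S^k)\big),\\
\Delta U^k&=-L_U^{-1}\grad_Uf(U^k,S^{k+1}),\\
U^{k+1}&=\mathrm{qf}(U^k+\Delta U^k).
\end{aligned}
\end{equation}
Here $\grad_U f$ is the Riemannian gradient, which lies in $\{H:U^\top H=0\}$, and $\mathrm{qf}$ is the orthonormal factor of the QR decomposition with positive diagonal. We put
\begin{gather*}
\Delta S^k=S^{k+1}-S^k,\qquad X^k=U^kV_{U^k,S^{k+1}},\\
F_k=F(U^k,S^k),\qquad F_{k+1/2}=F(U^k,S^{k+1}).
\end{gather*}

\section{Convergence Analysis for AManPG}\label{sec:conv}

The first assumption is the one made in \cite{HML}.

\begin{assumption}[Step sizes]\label{as:step}
The map $\nabla_Sf(U,\cdot)$ is $L_S$-Lipschitz for all $U$. At every $(U,S)=(U^k,S^{k+1})$ and for every $H$ with $U^\top H=0$,
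\begin{multline}\label{pull}
|f(\mathrm{qf}(U+H),S)-f(U,S)-\langle\grad_Uf(U,S),H\rangle|\\
\le \tfrac{L_U}{2}\|H\|^2.
\end{multline}
\end{assumption}

It holds with constants that do not involve the dimension.

\begin{lemma}\label{lem:const}
The map $\nabla_Sf(U,\cdot)$ is $1$-Lipschitz, and \eqref{pull} holds whenever $L_U\ge4\|M-S\|^2/\lambda^2$. Hence Assumption \ref{as:step} holds if $L_S\ge1$ and $L_U\ge4(\|M\|+F_0/\gamma)^2/\lambda^2$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{ap:const}.
\end{proof}

The second assumption only names a parameter.

\begin{assumption}[Size parameter]\label{as:size}
The number $\kappa\ge2$ is an upper bound for $r$, $1/\lambda$, $1/\gamma$, $\|M\|$, $F_0$, $L_S^{\pm1}$ and $L_U^{\pm1}$.
\end{assumption}

From now on, $C\ge1$ denotes a quantity of the form $\kappa^{O(1)}$ that may change at each occurrence. The constants in $O(\cdot)$ are absolute. We also put
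\[
\Lambda(\delta)=2+\max\{0,\log_2(1/\delta)\}.
\]

\begin{definition}[$\epsilon$-stationary point \cite{HML}]
Let $L=\min\{L_S,L_U\}$ and $R_k=L(\|\Delta S^k\|^2+\|\Delta U^k\|^2)^{1/2}$. The iterate $(U^k,S^k)$ is $\epsilon$-stationary if $R_k\le\epsilon$.
\end{definition}

Under Assumption \ref{as:step}, the two descent lemmas of \cite[Sec.~V]{HML} state that
\begin{equation}\label{desc}
\begin{aligned}
F_k-F_{k+1/2}&\ge\tfrac{L_S}{2}\|\Delta S^k\|^2,\\
F_{k+1/2}-F_{k+1}&\ge\tfrac{L_U}{2}\|\Delta U^k\|^2.
\end{aligned}
\end{equation}
Thus $F_k-F_{k+1}\ge R_k^2/(2L)$, and at most $2LF_0/\epsilon^2$ indices have $R_k>\epsilon$. This count allows $R_k$ to be of order $\epsilon$ at every level of the objective. We will show that this can happen only on a small set of levels.

We first eliminate $S$. Let $\ell(X)=\min_S\bar F(X,S)$. The minimizer $S(X)$ is the soft thresholding of $\cP_\Omega(M-X)$ at level $\gamma$. The function $\ell$ is a Huber loss on $\Omega$ plus a quadratic on $\bar\Omega$. It is nonnegative and its gradient is $1$-Lipschitz. For a differentiable function $q$ of a matrix, we measure criticality by
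\[
\chi_q(X)=\|X^\top\nabla q(X)\|+\|\nabla q(X)X^\top\|.
\]

\begin{lemma}\label{lem:link}
Under Assumptions \ref{as:step} and \ref{as:size}, we have $\|X^k\|\le\kappa^4$, $\chi_\ell(X^k)\le CR_k$ and
\[
0\le F_{k+1/2}-\ell(X^k)\le CR_k^2.
\]
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{ap:link}.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}[Dimension-free Sard estimate]\label{lem:sard}
Let
\[
q(X)=\tfrac12\textstyle\sum_{ij}w_{ij}X_{ij}^2-\langle N,X\rangle,\qquad w_{ij}\in[0,1].
\]
Let $I_0$ and $J_0$ be sets of rows and of columns, and suppose that $r,\|N\|,|I_0|,|J_0|\le\kappa$. For a rank-$r$ matrix with compact singular value decomposition $X=P\Sigma Q^\top$, put
\[
\Gamma_i=\textstyle\sum_jw_{ij}Q_j^\top Q_j,\qquad \Gamma'_j=\sum_iw_{ij}P_i^\top P_i.
\]
For $\delta>0$, let $Z_\delta$ consist of those $X$ for which
\begin{gather*}
I/\kappa\preceq\Sigma\preceq\kappa I,\qquad \chi_q(X)\le\delta,\\
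\Gamma_i\succeq I/\kappa\ \ (i\notin I_0),\qquad \Gamma'_j\succeq I/\kappa\ \ (j\notin J_0).
\end{gather*}
Then $q(Z_\delta)$ is covered by $\Lambda(\delta)^C$ intervals of length $\delta$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{ap:sard}.
\end{proof}

Two facts drive the proof. The set $Z_\delta$ can be covered by a number of small balls that does not depend on $m$ or $n$. In each ball, the objective is strongly convex in all but $C$ directions. Bounding the number of possible outlier patterns then transfers the estimate to $\ell$.

\begin{lemma}\label{lem:huber}
Suppose that $r,1/\lambda,1/\gamma,\|M\|\le\kappa$, and let $\delta>0$. The values of $\ell$ at rank-$r$ matrices with $\sigma_r(X)\ge1/\kappa$, $\|X\|\le\kappa^4$ and $\chi_\ell(X)\le\delta$ are covered by $\Lambda(\delta)^C$ intervals of length $\delta$.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{ap:huber}.
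\end{proof}

We can now state the main results. Let $\ell_{r-1}=\inf\{\ell(X):\rank X\le r-1\}$ be the optimal value of \eqref{model} with rank $r-1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Under Assumptions \ref{as:step} and \ref{as:size}, for all $m,n,\Omega$ and $\epsilon\in(0,1)$, the number of indices $k\ge0$ with $R_k>\epsilon$ and $\sigma_r(X^k)\ge1/\kappa$ is at most
\begin{equation}\label{bound}
\epsilon^{-1}\big(2+\log_2(1/\epsilon)\big)^{\kappa^c}.
\end{equation}
The inequality $\sigma_r(X^k)\ge1/\kappa$ holds for every $k$ if
\begin{equation}\label{margin}
\sqrt{2\ell_{r-1}}-\sqrt{2F_0}\ge1/\kappa.
\end{equation}
In that case \eqref{bound} bounds the total number of iterates that are not $\epsilon$-stationary, and hence the number of iterations needed to reach one that is.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{ap:main}.
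\end{proof}

\begin{theorem}\label{thm:all}
There are an absolute constant $c>0$ and thresholds $\epsilon_0(\kappa)>0$ with the following property. Under Assumptions \ref{as:step} and \ref{as:size} alone, for all $m,n,\Omega$ and $0<\epsilon\le\epsilon_0(\kappa)$, the number of indices with $R_k>\epsilon$ is at most
\[
\epsilon^{-2}\big(\log^{(r)}(1/\epsilon)\big)^{-c},
\]
where $\log^{(r)}$ is the $r$-fold iterated logarithm.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{ap:all}.
\end{proof}

\begin{remark}
These theorems improve the order in $\epsilon$, at the price of constants that grow quickly with $\kappa$. For very small $\lambda$ or $\gamma$ and moderate accuracy, the bound $2LF_0/\epsilon^2$, which remains valid, is the smaller one. Moreover, bounding $\|M\|/\gamma$ limits the number of entries treated as outliers, so $\kappa$ grows with that number. Lemma \ref{lem:sard} itself allows arbitrarily many zero weights.
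\end{remark}

\section{Lower Bounds for AManPG}\label{sec:low}

Oracle lower bounds such as \cite{CDHS} do not apply to the particular model \eqref{model}. We therefore construct instances of it. Both families below have $r=1$, $\gamma=1$, $S^0=0$ and $L_S=1$, and both satisfy Assumption \ref{as:step}.

\begin{theorem}\label{thm:low}
There is an absolute constant $c$ such that the following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is a $3\times2$ instance with $\kappa=8$ and $\sigma_1(X^k)\ge1/2$ for all $k$, on which $R_k>\epsilon$ for all $k\le\pi/(24\epsilon)$.
\item[(ii)] There is an instance with $\|M\|=1$, $\lambda=1/2$ and $L_U=16$, on which $R_k>\epsilon$ for all
\[
k\le\epsilon^{-2}/\log^c(1/\epsilon).
\]
In this instance $m$, $n$ and $\sup_k1/\sigma_1(X^k)$ are at most $\log^c(1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{ap:low}.
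\end{proof}

Part (i) shows that the exponent $1$ in Theorem \ref{thm:main} is optimal. Part (ii) shows that the exponent $2$ in Theorem \ref{thm:all} is optimal, so the condition on $\sigma_r$ in Theorem \ref{thm:main} cannot be dropped. Theorem \ref{thm:main} does apply to the instances of (ii) with $\kappa=\log^c(1/\epsilon)$. Hence the exponent of the logarithm in \eqref{bound} has to grow at least as a positive power of $\kappa$.

\section{Conclusion}\label{sec:con}

We have determined the dimension-free complexity of AManPG for RMC up to logarithmic factors. Its order is $\epsilon^{-1}$ when the iterates stay away from lower rank, and just below $\epsilon^{-2}$ in general. We leave open whether an exponent below $2$ holds uniformly as $\gamma\to0$, which is the regime of the continuation scheme in \cite{HML}.

\appendices

\section{Proof of Lemma \ref{lem:const}}\label{ap:const}

\begin{proof}
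Let $D_j$ be the diagonal matrix whose $i$-th entry is $1$ if $(i,j)\in\Omega$ and $\lambda$ otherwise. Let $y_j$ be column $j$ of $M-S$, and let $\Pi_j$ be the orthogonal projector onto the range of $D_jU$. Then
\begin{equation}\label{proj}
f(U,S)=\tfrac12\textstyle\sum_jy_j^\top(I-\Pi_j)y_j.
\end{equation}
This proves the first claim. It also shows that $f$ depends only on the span of $U$, so $\mathrm{qf}(U+H)$ may be replaced by $U+H$.

Let $U^\top H=0$ and $A(t)=D_j(U+tH)$, and let $\Pi=AA^+$. Then $\|A^+\|_2\le1/\lambda$ and $\|\dot A\|_2\le\|H\|$. We have
\begin{align*}
\dot\Pi&=(I-\Pi)\dot AA^++\big((I-\Pi)\dot AA^+\big)^\top,\\
\tfrac{d}{dt}A^+&=-A^+\dot AA^++(A^\top A)^{-1}\dot A^\top(I-\Pi).
\end{align*}
These give $\|\ddot\Pi\|_2\le8\|H\|^2/\lambda^2$, and Taylor's formula yields \eqref{pull}. Finally, induction with \eqref{desc} gives $\gamma\|S^{k+1}\|\le F_{k+1/2}\le F_0$, which proves the last claim.
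\end{proof}

\section{Proof of Lemma \ref{lem:link}}\label{ap:link}

\begin{proof}
In the notation of \eqref{proj}, $D_j$ times column $j$ of $X^k$ equals $\Pi_jy_j$. Hence
\[
\|X^k\|\le\|M-S^{k+1}\|/\lambda\le\kappa(\kappa+\kappa^2)\le\kappa^4.
\]
Let $G=\nabla_X\bar F(X^k,S^{k+1})$ and $V=V_{U^k,S^{k+1}}$. Optimality of $V$ gives $(U^k)^\top G=0$. It follows that $GV^\top=-L_U\Delta U^k$ and $\nabla_Sf(U^k,S^{k+1})=\cP_\Omega G$. By the optimality condition of the proximal step,
\[
\xi=\nabla_Sf(U^k,S^{k+1})-\nabla_Sf(U^k,S^k)-L_S\Delta S^k
\]
is a subgradient of $\bar F(X^k,\cdot)$ at $S^{k+1}$. Its norm is at most $2L_S\|\Delta S^k\|$. Since $\bar F(X^k,\cdot)$ is $1$-strongly convex,
\begin{gather*}
\|S^{k+1}-S(X^k)\|\le\|\xi\|,\\
0\le F_{k+1/2}-\ell(X^k)\le\|\xi\|^2/2.
\end{gather*}
Finally, $\nabla\ell(X^k)-G=S(X^k)-S^{k+1}$. Therefore $\chi_\ell(X^k)\le L_U\|\Delta U^k\|+2\kappa^4\|\xi\|\le CR_k$.
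\end{proof}

\section{Proof of Lemma \ref{lem:sard}}\label{ap:sard}

We need a version of Yomdin's estimate \cite{Yom} for polynomials. We include a proof to record the dependence on the degree.

\begin{lemma}\label{lem:poly}
Let $g$ be a real polynomial of degree at most $D$ in $d\ge1$ variables, where $D\ge2$. Let $Y=\{a:\|a\|\le1,\ \|\nabla g(a)\|\le\delta\}$. Then $g(Y)$ is covered by $(dD)^{O(d^2)}$ intervals of length $2d\delta$.
\end{lemma}

\begin{proof}
For $t\in g(Y)$, let $a(t)$ be the lexicographically least point of the compact set $Y\cap g^{-1}(t)$. The graph of a coordinate of $a(t)$ is defined by a formula with two free variables, two blocks of $d$ quantified variables, and $O(d)$ polynomials of degree at most $2D$. By effective quantifier elimination \cite[Ch.~14]{BPR}, such a formula is equivalent to a quantifier-free one in which the number and degrees of the polynomials are $(dD)^{O(d^2)}$.

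Consider the irreducible plane curves defined by these polynomials. Cut the $t$-axis at their vertical components and asymptotes, their singular points and intersections, and their isolated vertical or horizontal tangencies. By B\'ezout's theorem there are $(dD)^{O(d^2)}$ cuts, counting all coordinates. They split $g(Y)$ into points and open intervals on which every coordinate of $a(t)$ is analytic and monotone. On such an interval the curve $a$ has length at most $2d$. Also $1=\langle\nabla g(a(t)),a'(t)\rangle\le\delta\|a'(t)\|$. So the interval has length at most $2d\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sard}]
Since $|q|\le C$ on $Z_\delta$, the claim is trivial for $\delta\ge1/C$. We may therefore assume that $\delta$ is below any fixed negative power of $\kappa$. Fix a decomposition $P\Sigma Q^\top$ for each $X\in Z_\delta$, and write $G=\nabla q(X)$, $E=GQ$ and $E'=G^\top P$. Then
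\begin{equation}\label{small}
\|G\|\le C,\qquad \|E\|\le\kappa\delta,\qquad\|E'\|\le\kappa\delta.
\end{equation}

\emph{Step 1: a dimension-free cover.} We claim that if $\rho\in(0,1)$ and $\delta\le\rho/C$, then $Z_\delta$ splits into $\exp((\kappa/\rho)^{O(1)})$ sets of diameter at most $\rho$.

Put $A=P\Sigma$. Row $i$ of the identity $E=GQ$ reads
\begin{equation}\label{row}
A_i\Gamma_i=(NQ)_i+E_i.
\end{equation}
Let $\mu_i$ be the norm of row $i$ of $N$, increased by $1$ if $i\in I_0$. Define $\nu_j$ for columns in the same way. Then $\|\mu\|,\|\nu\|\le C$. From \eqref{row}, its analogue for columns, and the bound $\|X\|_2\le\kappa$ for the exceptional indices, we obtain
\begin{equation}\label{dom}
\|A_i\|\le\kappa(\mu_i+\|E_i\|),\quad
\|Q_j\|\le\kappa^2(\nu_j+\|E'_j\|).
\end{equation}

Define $Y\in\R^{n\times r^2}$ as follows. Its row $j$ is the vectorization of $Q_j^\top Q_j/\nu_j$ if $\nu_j>\|E'_j\|$, and is zero otherwise. By \eqref{dom}, $\|Y\|\le C$, and the omitted indices satisfy $\sum\|Q_j\|^2\le C\delta^2$. Let $K_{ij}=\mu_iw_{ij}\nu_j$. The matrix $K$ does not depend on $X$, it has $\|K\|\le C$, and
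\begin{equation}\label{gram}
\|(KY)_i-\mu_i\mathrm{vec}\,\Gamma_i\|\le C\mu_i\delta^2.
\end{equation}

Attach to $X$ the triple $(NQ,KY,(A_i)_{i\in I_0})$, whose norm is at most $C$. For $\eta\in(0,1)$, the fixed matrices $N$ and $K$ have at most $C/\eta^2$ singular values above $\eta$. Hence all triples lie within $C\eta$ of a fixed subspace of dimension at most $C/\eta^2$. They can thus be split into $\exp((\kappa/\eta)^{O(1)})$ classes of diameter at most $C\eta$.

Let $X$ and $\tilde X$ be in the same class. By \eqref{row},
\[
(A_i-\tilde A_i)\Gamma_i=(NQ-N\tilde Q)_i+E_i-\tilde E_i-\tilde A_i(\Gamma_i-\tilde\Gamma_i).
\]
Since $0\preceq\Gamma_i,\tilde\Gamma_i\preceq I$, the last term has norm at most $\kappa\mu_i\|\Gamma_i-\tilde\Gamma_i\|+\kappa\|\tilde E_i\|$. Invert $\Gamma_i$ for $i\notin I_0$, sum the squares, and use \eqref{small} and \eqref{gram}. The rows in $I_0$ are part of the triple. We get $\|A-\tilde A\|\le C(\eta+\delta)$.

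Refine the classes in the same way for the transposed problem, so that $Q\Sigma$ obeys the same estimate. The diagonal entries of $\Sigma$ are the column norms of $A$, and $X=A\Sigma^{-1}(Q\Sigma)^\top$. Hence $\|X-\tilde X\|\le C(\eta+\delta)$. Taking $\eta=\rho/C$ proves the claim.

\emph{Step 2: few directions of low curvature.} Fix one of these sets and a point $X_0=P\Sigma Q^\top$ in it. On the Euclidean space of pairs $z=(B,H)\in\R^{m\times r}\times\R^{n\times r}$ with $Q^\top H=0$, define
\[
X(z)=(P\Sigma+B)(Q+H\Sigma^{-1})^\top,\quad \phi(z)=q(X(z)).
\]
The function $\phi$ is a polynomial of degree at most four. The Frobenius norm is submultiplicative for complex matrices as well. So $\phi$ and its first three derivatives have operator norm at most $C$ on the complex ball $\|z\|\le2$.

Let $\rho\le1/(2\kappa)$ and let $X$ be any point of the set. Then $\sigma_r(XQ)\ge1/(2\kappa)$, and $X=X(z)$ for
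\[
B=(X-X_0)Q,\quad H^\top=\Sigma(XQ)^+X(I-QQ^\top).
\]
The two factors of $X(z)$ span the column and row spaces of $X$. Together with \eqref{small} at $X$, this gives
\begin{equation}\label{chart}
\|z\|\le C\rho,\qquad\|\nabla\phi(z)\|\le C\delta.
\end{equation}

With $G$, $\Gamma_i$ and $\Gamma'_j$ evaluated at $X_0$, expansion gives
\begin{multline*}
\nabla^2\phi(0)[z,z]=\sum_iB_i\Gamma_iB_i^\top+\sum_jH_j\Gamma'_jH_j^\top\\
+2\sum_{ij}B_iT_{ij}H_j^\top,
\end{multline*}
where $T_{ij}=w_{ij}Q_j^\top P_i+G_{ij}\Sigma^{-1}$. The block matrix $T$ satisfies $\|T\|\le r+\sqrt r\kappa\|G\|\le C$. It therefore has at most $C$ singular values above $1/(2\kappa)$. Require $H$, stacked by rows, to be orthogonal to the corresponding right singular vectors. Require also $B_i=0$ on $I_0$ and $H_j=0$ on $J_0$. These are at most $C$ linear conditions, and under them the Hessian form is at least $\|z\|^2/(2\kappa)$. By the min--max principle, $\nabla^2\phi(0)$ has $d\le C$ eigenvalues below $1/(2\kappa)$.

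\emph{Step 3: reduction to $d$ variables.} Let $\mathcal E$ be the span of the corresponding eigenvectors. Write $z=a+b$ with $a\in\mathcal E$ and $b\in\mathcal E^\perp$. Let $\mathcal H$ be the restriction of $\nabla^2\phi(0)$ to $\mathcal E^\perp$, so that $\|\mathcal H^{-1}\|_2\le2\kappa$. On the complexified spaces, put
\[
\Theta(a,b)=b-\mathcal H^{-1}\nabla_b\phi(a+b).
\]
The derivative of $\Theta$ vanishes at the origin. So there is $\rho_0=1/C$, independent of $\rho$ and $X_0$, such that $\Theta$ is $\frac14$-Lipschitz on $\{\|a\|,\|b\|\le\rho_0\}$. Moreover $\|\Theta(0,0)\|\le C\delta\le\rho_0/2$. Thus $\Theta(a,\cdot)$ is a contraction of the ball $\|b\|\le\rho_0$ into itself.

Its fixed point $b(a)$ is a uniform limit of real polynomial maps of $a$. Hence $\psi(a)=\phi(a+b(a))$ is holomorphic on $\|a\|<\rho_0$, real for real $a$, and bounded by $C$. Since $\nabla_b\phi(a+b(a))=0$, we have $\nabla\psi(a)=\nabla_a\phi(a+b(a))$.

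Now fix $\rho=1/C$ so small that \eqref{chart} gives $\|z\|\le\rho_0/4$. For a point $X=X(a+b)$ of our set,
\[
\|b-b(a)\|\le\tfrac43\|b-\Theta(a,b)\|\le C\delta.
\]
It follows that
\begin{equation}\label{red}
|q(X)-\psi(a)|\le C\delta,\qquad\|\nabla\psi(a)\|\le C\delta.
\end{equation}

\emph{Step 4: polynomial approximation.} If $d=0$, then \eqref{red} puts all values on our set in one interval of length $C\delta$. Otherwise let $g$ be the Taylor polynomial of $\psi$ at $0$ of degree $D=\lceil\Lambda(\delta)\rceil$. Cauchy's estimate on complex lines gives $|\psi-g|\le C2^{-D}$ for $\|a\|\le\rho_0/2$. A second application gives $\|\nabla\psi-\nabla g\|\le C2^{-D}$ for $\|a\|\le\rho_0/4$. So \eqref{red} holds with $g$ in place of $\psi$.

By Lemma \ref{lem:poly}, the values of $q$ on our set are covered by $C(dD)^{O(d^2)}$ intervals of length $\delta$. By Step 1 there are at most $e^C$ sets. Since $d\le C$ and $\Lambda(\delta)\ge2$, the total is at most $\Lambda(\delta)^C$.
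\end{proof}

\section{Proof of Lemma \ref{lem:huber}}\label{ap:huber}

\begin{proof}
Since $0\le\ell\le C$ on the matrices in question, we may again assume that $\delta$ is below a fixed negative power of $\kappa$. Let $X=P\Sigma Q^\top$ be such a matrix and $G=\nabla\ell(X)$. Then $G_{ij}=\omega_{ij}(X_{ij}-M_{ij})$, where $\omega_{ij}=\min\{1,\gamma/|X_{ij}-M_{ij}|\}$ on $\Omega$ and $\omega_{ij}=\lambda^2$ elsewhere. In both cases $1/C\le\omega_{ij}\le1$. Since $\|GQ\|\le\kappa\delta$,
\begin{align*}
\|X_i\|^2/C-\|M_i\|\|X_i\|&\le\langle G_i,X_i\rangle\\
&=\langle G_iQ,X_iQ\rangle\le\kappa\delta\|X_i\|.
\end{align*}
Thus $\|X_i\|\le C(\|M_i\|+\delta)$.

If $S(X)_{ij}\ne0$, then $|X_{ij}-M_{ij}|>1/\kappa$, which forces $\|M_i\|\ge1/C$. The same holds for column $j$. So $S(X)$ is supported in a set $I_0\times J_0$ that does not depend on $X$, with $|I_0|,|J_0|\le C$. In particular, at most $3^C$ sign patterns $\tau=\mathrm{sign}\,S(X)$ occur.

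Fix a pattern that occurs. Define $(w_{ij},N_{ij})$ to be $(0,\gamma\tau_{ij})$ where $\tau_{ij}\ne0$, to be $(1,M_{ij})$ on the rest of $\Omega$, and to be $(\lambda^2,0)$ on $\bar\Omega$. On the matrices with this pattern, $\ell-q$ is constant and $\nabla\ell=\nabla q$. The latter identity gives $\|N\|\le2\|X\|+\|M\|\le C$. For $i\notin I_0$ and $j\notin J_0$ we have $\Gamma_i,\Gamma'_j\succeq\lambda^2I$. Apply Lemma \ref{lem:sard} with a fixed power of $\kappa$ in place of $\kappa$, and take the union over the patterns.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\begin{proof}
Let $\mathcal I$ be an interval and $\eta>0$. Consider any finite set of indices with $F_{k+1/2}\in\mathcal I$. All but the first and the last have $[F_{k+1},F_k]\subset\mathcal I$. So \eqref{desc} gives
\begin{equation}\label{count}
\#\{k:F_{k+1/2}\in\mathcal I,\ R_k>\eta\}\le2+2L|\mathcal I|/\eta^2.
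\end{equation}

At most $2LF_0\le C$ indices have $R_k>1$. Next let $\delta=2^{-j}>\epsilon$ with $j\ge0$. Consider the indices with $\delta/2<R_k\le\delta$ and $\sigma_r(X^k)\ge1/\kappa$. By Lemmas \ref{lem:link} and \ref{lem:huber}, their values $F_{k+1/2}$ lie in $\Lambda(\epsilon)^C$ intervals of length $C\delta$. By \eqref{count}, there are at most $C\Lambda(\epsilon)^C/\delta$ such indices. The sum of $1/\delta$ over these scales is at most $2/\epsilon$. Absorbing the factors $C$ into the power of $\Lambda(\epsilon)$ proves \eqref{bound}.

Since $\ell\ge0$ has a $1$-Lipschitz gradient, $\|\nabla\ell\|\le\sqrt{2\ell}$. Hence $\sqrt{2\ell}$ is $1$-Lipschitz. The matrix $X^k$ is at distance $\sigma_r(X^k)$ from a matrix of rank at most $r-1$, and $\ell(X^k)\le F_0$. Therefore
\[
\sqrt{2\ell_{r-1}}\le\sqrt{2F_0}+\sigma_r(X^k),
\]
which proves the statement about \eqref{margin}.
\end{proof}

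\section{Proof of Theorem \ref{thm:all}}\label{ap:all}

\begin{proof}
Write the exponent in Lemma \ref{lem:huber} as $\kappa^{c_0}$ with $c_0\ge1$. Define
\[
s_{r+1}=\sqrt\epsilon,\qquad s_j=\big(\log(1/s_{j+1})\big)^{-1/(2c_0)}\quad(1\le j\le r).
\]
If $\epsilon$ is small in terms of $\kappa$, then for $1\le j\le r$,
\begin{equation}\label{scales}
\sqrt{s_{j+1}}\le s_j\le1/\kappa,\qquad
\Lambda(s_{j+1})^{s_j^{-c_0}}\le s_{j+1}^{-1/2}.
\end{equation}

Suppose that $R_k\le\sqrt\epsilon$. Let $j\le r$ be the largest index with $\sigma_j(X^k)\ge s_j$, and let $j=0$ if there is none. A best rank-$j$ approximation $X$ of $X^k$ satisfies $\|X-X^k\|\le\sqrt r\,s_{j+1}$. Both $\ell$ and $\chi_\ell$ are $C$-Lipschitz on the ball of radius $\kappa^4$. So Lemma \ref{lem:link} gives
\[
\chi_\ell(X)\le Cs_{j+1},\qquad|F_{k+1/2}-\ell(X)|\le Cs_{j+1}.
\]
For $j=0$, these values $F_{k+1/2}$ lie in one interval of length $Cs_1$ around $\ell(0)$. For $j\ge1$, apply Lemma \ref{lem:huber} with rank $j$ and with $1/s_j$ in place of $\kappa$. By \eqref{scales}, the values lie in at most $s_{j+1}^{-1/2}$ intervals of length $Cs_{j+1}$.

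Altogether we have at most $1+r\epsilon^{-1/4}$ intervals, of total length at most $Cs_1$. Apply \eqref{count} to each with $\eta=\epsilon$. Add the at most $C/\epsilon$ indices with $R_k>\sqrt\epsilon$. This gives
\[
\#\{k:R_k>\epsilon\}\le C/\epsilon+Cs_1/\epsilon^2.
\]
By the recursion, $\log(1/s_2)/\log^{(r)}(1/\epsilon)$ tends to a positive limit as $\epsilon\to0$. Since $r\le\kappa$, the theorem follows with $c=1/(4c_0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{ap:low}

In both constructions every column of $M$ has norm at most $1=\gamma$. By \eqref{proj}, the entries of $\nabla_Sf(U,0)$ are then at most $\gamma$ in absolute value. So $S^k=0$ for all $k$, and Lemma \ref{lem:const} justifies the values of $L_U$ that we use. AManPG reduces to gradient descent on the unit sphere, with $R_k=\|\Delta U^k\|$.

\begin{proof}[Proof of (i)]
Let $\mu=64\epsilon\le1/2$, $\lambda=1$ and $L_U=8$. Let $M$ be $\mathrm{diag}(1,\sqrt{1-\mu})$ with a zero row appended, and observe all entries. The circle $U=(\cos\theta,\sin\theta,0)^\top$ is invariant under the iteration. On it,
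\[
f(U,0)=\tfrac12(1-\mu+\mu\sin^2\theta),\qquad\|U^\top M\|^2\ge\tfrac12.
\]
Thus $R_k=4\epsilon|\sin2\theta_k|$, and a step changes $\theta$ by at most $4\epsilon$. Start at $\theta_0=\pi/4$. For $k\le\pi/(24\epsilon)$ we have $|\theta_k-\pi/4|\le\pi/6$, and hence $R_k\ge2\epsilon$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: a chain of phases.} Let $p$ be a large integer and $\eta=p^{-10}$. Identify $u\in\R^{2p}$ with $(z_1,\dots,z_p)\in\mathbb C^p$, and put
\begin{align*}
\Phi_0(u)&=\sum_{i<p}\Big(\tfrac34|z_i|^4+\tfrac14|z_{i+1}|^4-\mathrm{Re}(\bar z_{i+1}z_i^3)\Big),\\
\Phi(u)&=\Phi_0(u)+\eta\|u\|^2\,\mathrm{Re}(z_1^2).
\end{align*}
In real coordinates, each monomial of $\Phi$ is divisible by the square of a coordinate. Hence $\Phi(u)=\sum_{s=1}^{2p}u_s^2\,u^\top A^{s}u$ for symmetric matrices $A^s$ of norm $p^{O(1)}$.

\emph{Step 2: realization as an instance of \eqref{model}.} Let $\beta_l=l/(16p^2)$ for $0\le l\le4p^2$. For polynomials $g$ of degree at most $p$, Markov's inequality on $[0,1/4]$ states that $\max|g'|\le8p^2\max|g|$. It implies $\max|g|\le2\max_l|g(\beta_l)|$, and so $|g'(0)|\le16p^2\max_l|g(\beta_l)|$. By the Hahn--Banach theorem there are numbers $c_l$ with $\sum_l|c_l|\le16p^2$ and $\sum_lc_lg(\beta_l)=g'(0)$ for all such $g$. Expanding geometric series shows that $\sum_lc_l/(1-\beta_lt)$ differs from $t$ by at most $p^{O(1)}4^{-p}$ in $C^1([0,1])$.

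Put $W_{sl}=I-\beta_le_se_s^\top$ and
\[
\tilde\Phi(u)=\sum_{s,l}c_l\,\frac{u^\top A^su}{u^\top W_{sl}u}.
\]
On the unit sphere we then have
\begin{equation}\label{approx}
\|\tilde\Phi-\Phi\|_{C^1}\le p^{O(1)}4^{-p}.
\end{equation}

Choose $K=p^{O(1)}$ so that $KW_{sl}-c_lA^s\succeq I$ for all $s,l$. Write each of these matrices as a sum of $2p$ terms $yy^\top$. Let $b=12p^2$. Create a group of $b$ rows for each coordinate $s'$, and a group of $b$ columns for each term $(s,l,y)$. In the resulting $b\times b$ block, observe $b-l$ cyclic diagonals if $s'=s$, and all $b$ of them otherwise. Give each observed entry the value $y_{s'}$ divided by the number of observed diagonals. Call this matrix $\hat M$. Its dimensions and norm are $p^{O(1)}$, and $\|\hat M\|\ge1$. Put $M=\hat M/\|\hat M\|$ and $\alpha=1/(2\|\hat M\|^2)$.

The instance is invariant under a simultaneous cyclic shift in all groups. So the iteration preserves the vectors $U=u\otimes\mathbf 1/\sqrt b$ with $\|u\|=1$, and acts on them as gradient descent in $u$. A column $j$ of $\hat M$ in the group $(s,l,y)$ has inner product $y^\top u/\sqrt b$ with $U$. Since $\lambda^2=1/4$, it also has $\|D_jU\|^2=u^\top W_{sl}u$. Now \eqref{proj} gives
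\[
f(U,0)=\mathrm{const}+\alpha\tilde\Phi(u).
\]
The same calculation gives $\|V_{U,0}\|^2\ge2\alpha\sum(y^\top u)^2\ge2\alpha$. Thus $1/\sigma_1(X^k)\le p^{O(1)}$.

\emph{Step 3: the phases stay locked.} Write $z_i=a_ie^{\mathrm i\theta_i}$. Start at $a_i=p^{-1/2}$ and $\theta_i=3^{i-1}\pi/4$, where $\Phi=0$. For $x,y\ge0$,
\[
3x^4-4x^3y+y^4=(x-y)^2(3x^2+2xy+y^2)\ge(x-y)^4.
\]
So the $i$-th term of $\Phi_0$ is at least
\begin{equation}\label{lock}
\tfrac14(a_i-a_{i+1})^4+a_i^3a_{i+1}\big(1-\cos(\theta_{i+1}-3\theta_i)\big).
\end{equation}
In particular $\Phi\ge-\eta$ on the sphere. By \eqref{desc} and \eqref{approx}, all iterates satisfy $\Phi_0\le2\eta$, and
\begin{equation}\label{energy}
\textstyle\sum_k\|\Delta U^k\|^2\le\eta.
\end{equation}

By \eqref{lock}, neighboring moduli differ by $O(p^{-5/2})$. Hence $a_i=p^{-1/2}(1+O(1/p))$. By \eqref{lock} again, $\theta_{i+1}-3\theta_i$ is within $O(p^{-4})$ of a multiple of $2\pi$. A step moves $u$ by at most $\|\Delta U^k\|$. We can therefore lift the phases to $\R$ so that a step changes each of them by $O(\sqrt p\,\|\Delta U^k\|)=O(p^{-4})$. The multiple of $2\pi$ then remains zero, and every iterate satisfies
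\begin{equation}\label{gear}
|\theta_1-3^{1-p}\theta_p|=O(p^{-4}).
\end{equation}
By \eqref{energy} and the Cauchy--Schwarz inequality, $\theta_p$ changes by $O(3^p\sqrt{p\eta})$ during the first $9^p$ steps. By \eqref{gear}, $\theta_1=\pi/4+O(p^{-4})$ for all $k\le9^p$.

\emph{Step 4: the gradient stays large.} The rotations $z_i\mapsto e^{\mathrm i3^{i-1}t}z_i$ preserve the sphere and $\Phi_0$, and their speed is at most $3^p$. The derivative of $\Phi$ along them is $-2\eta a_1^2\sin2\theta_1$. For $k\le9^p$ its absolute value is at least $\eta/p$. By \eqref{approx},
\[
R_k\ge\frac{\alpha}{16}\Big(\frac{\eta}{p3^p}-p^{O(1)}4^{-p}\Big)>3^{-p}p^{-c_1}\quad(k\le9^p)
\]
for an absolute constant $c_1$ and all large $p$.

Given $\epsilon$, take the largest $p$ with $3^{-p}p^{-c_1}\ge\epsilon$. Then $p=O(\log(1/\epsilon))$ and $9^p\ge\epsilon^{-2}p^{-O(1)}$, which proves (ii).
\end{proof}

\end{document}
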